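# Learning Fourier-Sparse Set Functions by Recursion: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Set functions that model coverage or preferences are often sparse in a non-orthogonal Fourier basis. Wendler, Amrollahi, Seifert, Krause, and Püschel showed that, outside an explicit null set, such a function can be learnt with at most $nk-k\log_2k+k$ queries and $O(nk^2)$ operations. Here $n$ counts the elements of the ground set and $k$ the non-zero coefficients. We give a short proof with the same null set and the same bounds. A shift splits the function into two halves, and once one half has been learnt, subtraction gives an oracle for the other. Correctness is then a single induction, with no linear systems and no invariant on a search order. Changing one line also yields the guarantees of their filtered algorithm.

## 1 Introduction

Valuations in auctions, utilities of sensor placements, and customer preferences are all *set functions* $s:2^N\to\mathbb R$. With $n=|N|$, such a function has $2^n$ values, so learning it from few evaluations requires structure. One useful kind of structure is *sparsity* in the non-orthogonal Fourier bases of Püschel and Wendler (2021).

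The main theorem of Wendler et al. (2021, Theorems 2 and 3) says that sparsity almost always suffices. Outside a null set $\mathcal D_1$ of coefficient vectors, a $k$-sparse function can be recovered with $nk-k\log_2k+k$ queries and $O(nk^2)$ operations. Their algorithm **SSFT** explores a binary tree in which each node carries a sum of Fourier coefficients.

The difficulty is that a query mixes the sums of many nodes. Wendler et al. separate them with a triangular system at each level. The more recent analysis of Erginbas et al. (2026) separates them by tracking which nodes precede the current one in lexicographic order.

In this paper a node receives an *oracle for a function* instead of a number. Its task is then a smaller copy of the original problem, and the correctness proof only has to relate a node to its two children.

**Contributions.**

1. We give a self-contained proof of the main theorem, using a five-line recursion whose failure set is exactly $\mathcal D_1$. We obtain the announced additive term $+k$; the appendix of Wendler et al. ends with $+2k$.
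2. The same induction gives their smaller failure set $\mathcal D_2$ without the convolution theorem. Randomness is needed only for the running time.
3. We show that the number of queries is optimal on every input outside $\mathcal D_1$, among deterministic algorithms that succeed on all such inputs.

*Proofs are in the appendix. Parts A and B contain the entire proof of the main theorem.*

## 2 Fourier Expansions of Set Functions

We use model 4 of Püschel and Wendler (2021). Let $N=\{x_1,\dots,x_n\}$ and $M_i=\{x_1,\dots,x_i\}$.

**Fourier basis.** For $B\subseteq N$, let $f^B(A)=1$ if $A\cap B=\emptyset$, and $f^B(A)=0$ otherwise. These functions form a basis, since $f^B(N\setminus B')=1$ exactly when $B\subseteq B'$, which gives a unitriangular matrix. Every set function therefore has a unique expansion
$$s=\sum_{B\subseteq N}\widehat s(B)\,f^B .\tag{1}$$
The sets $B$ with $\widehat s(B)\ne0$ are the *frequencies* of $s$ and form its *Fourier support*. Since $f^B(\emptyset)=1$, the value $s(\emptyset)$ is the sum of all coefficients.

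**Shifts.** For $Q\subseteq N$, let $T_Qs(A)=s(A\cup Q)$, and write $T_x$ for $T_{\{x\}}$. By definition,
$$T_xf^B=\begin{cases}f^B&\text{if }x\notin B,\\ 0&\text{if }x\in B.\end{cases}\tag{2}$$
Thus $T_x$ deletes the terms whose frequency contains $x$.

**Example 1 (running example).** Let $n=3$ and $s=2f^{\{x_3\}}+3f^{\{x_1,x_2\}}$. Then $s(\emptyset)=5$ and $T_{x_1}s=2f^{\{x_3\}}$.

**Other bases.** In model 3 one writes $s(A)=\sum_{B\subseteq A}(-1)^{|B|}c_B$. The function $A\mapsto s(N\setminus A)$ then has the coefficients $(-1)^{|B|}c_B$ in (1), so our results carry over.

## 3 Learning Fourier-Sparse Set Functions

**Definition 1.** A set function is *$k$-Fourier-sparse* if it has exactly $k$ frequencies. We assume $k\geq1$.

**Problem 1 (Sparse FT).** Using an evaluation oracle for a $k$-Fourier-sparse $s$, and without knowing $k$, list the non-zero terms of (1).

Arithmetic is exact. An oracle call, an arithmetic operation, a comparison, and an access to one bit of a set each count as one operation.

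### 3.1 Sparse FT by Recursion

For $0\le i\le n$ and $C\subseteq M_i$, we call
$$s_{i,C}=\sum_{B:\;B\cap M_i=C}\widehat s(B)\,f^B$$
a *part* of $s$ of depth $i$. The parts form a binary tree with root $s_{0,\emptyset}=s$ and leaves $s_{n,C}=\widehat s(C)f^C$. For $i<n$ and $x=x_{i+1}$, the children of $t=s_{i,C}$ are its *halves* $t_0=s_{i+1,C}$ and $t_1=s_{i+1,C\cup\{x\}}$. By (2),
$$t_0=T_xt\qquad\text{and}\qquad t_1=t-t_0 .\tag{3}$$

**Algorithm.** The recursive sparse Fourier transform **RSFT** executes (3) from left to right. It receives $t$ as an oracle and returns a list of terms. The initial call is $\mathbf{RSFT}(s,0,\emptyset)$.

> **RSFT**$(t,i,C)$
>
> 1. **if** $t(\emptyset)=0$ **return** $0$
> 2. **if** $i=n$ **return** $t(\emptyset)f^C$
> 3. $p\gets\mathbf{RSFT}(T_xt,\ i+1,\ C)$, where $x=x_{i+1}$
> 4. $q\gets\mathbf{RSFT}(t-p,\ i+1,\ C\cup\{x\})$
> 5. **return** $p+q$

In Example 1, the queries $\emptyset$, $\{x_1\}$, $\{x_1,x_2\}$, and $N$ produce $p=2f^{\{x_3\}}$. Two more queries show that $s-p$ equals $0$ at $\{x_2\}$ and $3$ at $\{x_3\}$, which produces $q=3f^{\{x_1,x_2\}}$.

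**Pathological set functions.** We call $s$ *pathological* if some non-zero part of $s$ vanishes at $\emptyset$. For a fixed support of size $k$, let $\mathcal D_1\subseteq\mathbb R^k$ be the set of pathological coefficient vectors.

This is the set $\mathcal D_1$ of Wendler et al., who describe it through restrictions of $s$. Indeed, $f^B$ and $f^{B\cap M}$ agree on subsets of $M$. The restriction of $s$ to $2^M$ therefore has the coefficient $\sum_{B\cap M=C}\widehat s(B)$ at $C$, and for $M=M_i$ this is $s_{i,C}(\emptyset)$.

**Theorem 1.** *RSFT returns the Fourier expansion of $s$ if and only if $s$ is not pathological. For every support, $\mathcal D_1$ has Lebesgue measure zero.*

In particular, RSFT succeeds with probability one when the coefficients are drawn from a joint density.

**Complexity.** Let $k_i$ be the number of non-zero parts of depth $i$, and let $\kappa(s)=1+k_0+\dots+k_{n-1}$.

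**Theorem 2.** *On a non-pathological $k$-Fourier-sparse $s$, RSFT makes $\kappa(s)\le nk-k\log_2k+k$ queries and performs $O(nk^2)$ operations.*

Theorems 1 and 2 together form the main theorem. Their proofs do not use the rest of this section.

### 3.2 A Smaller Pathological Set

Errors arise only when line 1 mistakes a non-zero part for zero. Let **RSFT+** be the same recursion with the stricter test
$$t(A)=0\quad\text{for all }A\text{ with }|A|\le1.\tag{4}$$

**Analysis.** For a fixed support, let $\mathcal D_2$ consist of the coefficient vectors for which some non-zero part satisfies (4).

This is the set $\mathcal D_2$ that Wendler et al. obtain by filtering. For $j>i$, the value $s_{i,C}(\{x_j\})$ is the coefficient at $C$ of the restriction to $2^{M_i\cup\{x_j\}}$, as in their definition. For $j\le i$, it equals $0$ or $s_{i,C}(\emptyset)$ and adds no condition. The depths $n-1$ and $n$, which they omit, have no non-zero part satisfying (4).

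**Theorem 3.** *RSFT+ returns the Fourier expansion of $s$ if and only if $\widehat s\notin\mathcal D_2$. If $\mathcal D_1\ne\emptyset$, then $\mathcal D_2\subsetneq\mathcal D_1$.*

**Complexity.** To save time, we can test one random combination of the values in (4). Draw independent standard normal numbers $h_x$ once, and set
$$\varphi(t)=t(\emptyset)+\sum_{x\in N}h_x\,t(\{x\}).$$
This is the one-hop filter of Wendler et al., evaluated at $\emptyset$.

**Theorem 4.** *Fix $s$ with $\widehat s\notin\mathcal D_2$. RSFT+ makes at most $(n+1)(nk-k\log_2k+k)$ queries. If (4) is replaced by $\varphi(t)=0$, then with probability one the output and the query bound are unchanged, and $O(n^2k+nk^2)$ operations suffice.*

### 3.3 Optimality

**Theorem 5.** *A deterministic algorithm that solves Problem 1 for all non-pathological functions makes at least $\kappa(s)$ queries on each of them. If $k\le2^n$ is a power of two, some non-pathological $k$-Fourier-sparse $s$ has $\kappa(s)=nk-k\log_2k+k$.*

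## 4 Related Work

**Level-by-level recovery.** Chakrabarty and Huang (2012) reconstruct coverage functions with $O(nk)$ queries by refining coefficient sums one element at a time. They point out the resemblance to the search of Goldreich and Levin (1989).

Wendler et al. (2021) extend this approach to signed coefficients, and the sets $\mathcal D_1$ and $\mathcal D_2$ are theirs. Their proof combines transforms of restrictions, a sampling theorem for known support, and a block decomposition of the linear systems that allows queries to be reused. We replace these three steps by (3). Our query count is the same as theirs, and the improvement from $+2k$ to $+k$ comes only from the final estimate. SSFT can ask its queries in $n+1$ parallel rounds, whereas RSFT is sequential; the main theorem makes no claim about rounds.

**Depth-first recovery.** The closest work is the algorithm FASMT of Erginbas et al. (2026). It searches depth first and subtracts the terms already found. We do not claim that idea: once unrolled, RSFT is FASMT with one-element tests.

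The difference lies in the proof. FASMT keeps a priority queue of coefficient sums. Its analysis uses a subsampling lemma to determine which nodes contribute to a query. A refinement lemma then excludes the lexicographically later nodes, under the invariant that all earlier nodes have been resolved. Our induction needs neither lemma nor the invariant, because the function passed to a node has no frequencies from outside that node. Passing a function is also what lets us exchange the zero test in Section 3.2.

Their more general tests have an advantage of their own: they give $O(kd\log(n/d))$ queries when all frequencies have size at most $d$. For $d$ proportional to $n$, their stated time bound is $O(n^2k^2)$. Both they and Chakrabarty and Huang prove lower bounds that fall short of their upper bounds by a factor of $\log k$. Kang et al. (2024) give a non-adaptive algorithm for random supports.

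**Polynomial interpolation.** In the variables $f^{\{x\}}$, the expansion (1) is a multilinear polynomial and (3) is its classical Davio, or Reed–Muller, decomposition. Interpolating one variable at a time while discarding vanishing coefficients goes back to Zippel (1979). For the connection between sparse interpolation and zero testing, see Clausen et al. (1991), Roth and Benedek (1991), and Bshouty and Mansour (2002). The first two also use Hamming balls, as in (4), as test sets.

## 5 Conclusion

We derived the main theorem of Wendler et al. from the fact that a shift deletes one half of a set function and a subtraction deletes the other. Correctness follows by induction, and the query bound counts nodes of a binary tree. The choice of zero test alone determines which functions are pathological.

## Appendix

### A. RSFT: Correctness

*Proof of Theorem 1.* Call a function *discarded* if it satisfies the test in line 1. We prove the following claim by induction on $n-i$.

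> For $t=s_{i,C}$, the call $\mathbf{RSFT}(t,i,C)$ returns $t$ if and only if no non-zero part in the subtree rooted at $(i,C)$ is discarded.

If $t$ is discarded, both sides say that $t=0$. If $t$ is not discarded and $i=n$, both sides hold, since $t=t(\emptyset)f^C$.

Otherwise the call reaches line 3. The third argument ensures that all frequencies of $p$ omit $x$ and all frequencies of $q$ contain $x$. Hence $p+q=t$ if and only if $p=t_0$ and $q=t_1$. By (3), the first recursive call receives $t_0$, and if it returns $t_0$, the second receives $t_1$. So RSFT succeeds on $t$ exactly when it succeeds on both halves, and the induction hypothesis gives the claim.

The case $i=0$ is the first assertion. For the second, fix a support. The value of a non-zero part at $\emptyset$ is the sum of a non-empty subset of the $k$ coefficients. Thus $\mathcal D_1$ lies in finitely many hyperplanes of $\mathbb R^k$. ∎

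### B. RSFT: Complexity

*Proof of Theorem 2.* We store the argument of each call in the form $t=T_Qs-\ell$, where $\ell$ is a list of terms, and pass the number $s(Q)$ along with it. Initially $Q=\emptyset$ and $\ell$ is empty, which costs one query. Then
$$t(\emptyset)=s(Q)-\ell(\emptyset),\qquad T_xt=T_{Q\cup\{x\}}s-T_x\ell,\qquad t-p=T_Qs-(\ell+p).$$
So line 3 needs the single query $s(Q\cup\{x\})$, and no other line needs any. By Part A, the calls that get past line 1 are exactly those on the non-zero parts. The number of queries is therefore $\kappa(s)$.

There are $2^i$ parts of depth $i$, and they have disjoint Fourier supports, so $k_i\le\min(2^i,k)$. Put $m=\lceil\log_2k\rceil\le n$ and $\theta=m-\log_2k\in[0,1)$. By convexity, $2^\theta\le1+\theta$. Hence
$$\kappa(s)\le2^m+(n-m)k=nk-k\log_2k+k(2^\theta-\theta)\le nk-k\log_2k+k .$$

Terms are created only in line 2, which returns $k$ times. No list repeats a term, because the terms of $\ell$ were created before the current call, those of $p$ during line 3, and those of $q$ during line 4. All lists thus have length at most $k$.

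A call only sums the coefficients of a list, forms a sublist by (2), and concatenates lists. This takes $O(k)$ operations, and there are at most $1+2nk$ calls. Lists hold pointers to terms, and $Q$ and $C$ are bit arrays updated in place. The only sets ever copied are the $k$ sets output in line 2, at a total cost of $O(nk)$. Altogether we use $O(nk^2)$ operations. ∎

### C. RSFT+

*Proof of Theorem 3.* The induction in Part A uses no property of the test in line 1, so it proves the first assertion. The inclusion $\mathcal D_2\subseteq\mathcal D_1$ is immediate.

If $\mathcal D_1\neq\emptyset$, then $k\ge2$. Give one frequency the coefficient $1-k$ and all others the coefficient $1$. The sum of all coefficients is zero, so $\widehat s\in\mathcal D_1$. No other non-empty subset of them sums to zero, so a non-zero part that vanishes at $\emptyset$ must equal $s$. Choose $x$ in some but not all frequencies. Then $s(\{x\})$ is the sum of a non-empty proper subset of the coefficients and is not zero. Thus $\widehat s\notin\mathcal D_2$. ∎

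*Proof of Theorem 4.* Proceed as in Part B, but pass along all values $s(Q\cup A)$ with $|A|\le1$. This multiplies the number of queries by at most $n+1$.

For each non-zero part $t$, the value $\varphi(t)$ is a non-zero affine function of $(h_x)_{x\in N}$. With probability one, the two tests therefore agree on all of the finitely many parts, and the runs coincide.

Finally, $\varphi(t)=\varphi(T_Qs)-\varphi(\ell)$. The first term costs $O(n)$ operations. The second costs $O(k)$ if we store the value of $\varphi$ with each term when it is created. There are $O(nk)$ calls, which gives the bound. ∎

### D. Optimality

*Proof of Theorem 5.* The calls of RSFT on a non-pathological $s$ form a full binary tree with $\kappa(s)-1$ inner nodes, and hence $\kappa(s)$ leaves $(i,C)$. The classes $\{B:B\cap M_i=C\}$ of these leaves partition $2^N$. Each class contains its own set $C$ and no other frequency of $s$. The corresponding functions $f^C$ are thus distinct basis functions and span a space of dimension $\kappa(s)$.

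Suppose an algorithm makes fewer than $\kappa(s)$ queries on $s$. Then some $g\neq0$ in this space vanishes on all queried sets, so the algorithm gives the same output for $s$ and $s+\varepsilon g$.

For small $\varepsilon\ne0$, however, $s+\varepsilon g$ is not pathological. At the inner nodes, its parts are non-zero at $\emptyset$ by continuity. At or below a leaf, its parts have at most one term, so they vanish at $\emptyset$ only if they are zero. This contradicts the correctness of the algorithm.

For $k=2^m$, take $s=\sum_{B\subseteq M_m}f^B$. Its coefficients are positive, so it is not pathological. It has $k_i=\min(2^i,k)$, and hence $\kappa(s)=k+(n-m)k$. ∎
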